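# Inertia as insurance in heterogeneously rated power systems: a majorization law for the synchronization cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When machines have different ratings, added inertia can lower the synchronization cost of one step disturbance and raise that of another. We ask whether it nevertheless moves the cost in a definite direction. We use the linearized lossless model of Paganini and Mallada, in which machine parameters are proportional to the ratings $f_i$, and we scale all inertias by a common factor. The cost is then a quadratic form in the normalized disturbances $u_{0i}/\sqrt{f_i}$.

For the swing model and the first-order turbine model, with positive damping, we prove that the sum of any number of leading eigenvalues of this form is nonincreasing in inertia, for every network and all ratings. Thus inertia never raises the worst-case cost over $\sum_i u_{0i}^2/f_i\le 1$. For centered Gaussian disturbances with covariance $\mathrm{diag}(f_i)$, it never raises the expectation of a convex nondecreasing function of the cost. In the swing model the mean cost does not change at all, so inertia acts purely as insurance; we bound the worst-case benefit almost exactly. The law can fail once a governor lag is added, even for a passive machine.

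## I. Introduction

The replacement of synchronous generators by inverters has made it important to know what inertia contributes to synchronization. Studies based on system norms give explicit answers for identical machines, and bounds or numerical designs otherwise [3]–[6]. They often find a smaller effect than intuition suggests.

Paganini and Mallada [1], [2] extended this analysis to machines whose parameters are proportional to their ratings. They measure inter-area oscillations by the squared $\mathcal L_2$ norm of the bus frequencies relative to the center of inertia, and write this *synchronization cost* as a quadratic form $z_0^\top Yz_0$. With equal ratings $Y$ is diagonal. It is then independent of inertia for swing machines, and decreasing in inertia when a turbine is included. With unequal ratings, inertia also enters the off-diagonal entries, which have both signs. For this case [1], [2] compute the limits of zero and infinite inertia, leave the turbine comparison to numerical experiments, and conclude that inertia matters little.

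Later work bounds the heterogeneous cost and orders controllers when ratings are equal [7], or treats weak heterogeneity by perturbation [8]. Closed forms for related variances under a uniform damping-to-inertia ratio appear in [9], [10]. Lower inertia is seen to localize fluctuations along chains in [11], and its effect on line-overload probabilities in benchmark grids is studied in [12]. We know of no monotonicity result for the cost matrix that covers arbitrary ratings and finite inertia.

In this paper we look at the *spectrum* of $Y$. For both machine models of [1], we show that it decreases with inertia in the order of weak majorization. This holds for every network, all ratings, and all positive values of damping, droop and turbine time constant. It gives monotonicity of the worst case and of tail risk, when disturbances are normalized by the square root of rating. In the swing model the trace of $Y$ is constant, which is why the corresponding mean cost shows no effect.

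The linear algebra we use is classical. A Schur product with a correlation matrix flattens a spectrum [13], a special case of the mixing property of unital quantum channels [14]. Our contribution is to show that a change of inertia acts in this way. For the swing model this takes a few lines. For the turbine model it rests on a new positivity identity for the inner products of [1].

Section II recalls the model and states the main theorem. Section III treats the swing dynamics, including the size of the benefit and the role of the normalization. Section IV treats the turbine and gives the governor counterexample. Section V concludes, and the longer proofs are in the appendices.

## II. Dynamic model and the spectrum of the cost

### A. Proportional machines

There are $n\ge2$ buses, coupled by the Laplacian $L$ of a connected weighted graph. Bus $i$ has rating $0<f_i\le1$, and its transfer function from net power to angle is $g_0(s)/f_i$, where

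$$g_0(s)=\Big(ms^2+ds+\frac{r^{-1}s}{\tau s+1}\Big)^{-1}.\tag{1}$$

We assume $m,d,\tau>0$. The case $r^{-1}=0$ is the *swing model*, and $r^{-1}>0$ is the *turbine model*. Only $m$ will vary.

Let $F=\mathrm{diag}(f_i)$ and $N=n-1$. Let $\lambda_1,\dots,\lambda_N$ be the positive eigenvalues of $F^{-1/2}LF^{-1/2}$, with orthonormal eigenvectors forming the columns of $V_\perp$. The transfer functions $h_k=g_0/(1+\lambda_kg_0)$ are stable, and $h_k(t)$ denotes the impulse response. By [1, Sec. II], after a power step $u_0$ the bus frequencies deviate from that of the center of inertia by

$$\tilde w(t)=F^{-1/2}V_\perp\,\mathrm{diag}(h_k(t))\,z_0,\qquad z_0=V_\perp^\top F^{-1/2}u_0 .\tag{2}$$

With $\circ$ the entrywise product, the synchronization cost is

$$J=\|\tilde w\|_2^2=z_0^\top Yz_0,\qquad Y=\Gamma\circ K,\tag{3}$$

where $\Gamma=V_\perp^\top F^{-1}V_\perp$ and $K_{kl}=\langle h_k,h_l\rangle=\int_0^\infty h_kh_l\,dt$. Inertia enters only through $K$. When discussing the $(k,l)$ entry of a matrix we write

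$$\sigma=\tfrac12(\lambda_k+\lambda_l),\qquad x=\tfrac12(\lambda_k-\lambda_l).$$

We use freely that the entrywise product of positive semidefinite matrices is positive semidefinite.

### B. Main result

Let $\Phi_\nu(A)$ be the sum of the $\nu$ largest eigenvalues of a symmetric matrix $A$. By Ky Fan's principle [15], it is the maximum of $\mathrm{Tr}(\Pi A)$ over orthogonal projections $\Pi$ of rank $\nu$.

**Theorem 1.** *For the machine (1), any $\lambda_1,\dots,\lambda_N>0$, any fixed matrix $\Gamma\succeq0$ and any $1\le\nu\le N$, the function*

$$m\mapsto\Phi_\nu(\Gamma\circ K(m))$$

*is nonincreasing on $(0,\infty)$. In the swing model it is constant for $\nu=N$. In the turbine model it is strictly decreasing whenever $\Gamma\ne0$.*

The theorem follows from Lemma 3 below, together with Proposition 4 (swing) and Proposition 7 (turbine). We first give its interpretation.

**Corollary 2.** *For the machine (1), every network and all ratings, the following are nonincreasing in $m$:*

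*(a) the worst-case cost $J^*(m)=\max\{J:\sum_iu_{0i}^2/f_i\le1\}$;*

*(b) $\mathbb E\,\varphi(J)$, for $u_0\sim\mathcal N(0,F)$ and any convex nondecreasing $\varphi$;*

*(c) for fixed $u_0$ and $\nu\le N$, the energy captured by the best $\nu$ spatial patterns,*

$$\max_{\Pi}\int_0^\infty|\Pi F^{1/2}\tilde w(t)|^2dt,$$

*where $\Pi$ ranges over orthogonal projections of rank $\nu$.*

*In the swing model, (b) holds for every convex $\varphi$. Moreover, $\mathbb E J$ in (b) and the total energy $\int_0^\infty|F^{1/2}\tilde w|^2dt$ in (c) do not depend on $m$.*

*Proof.* In (a), $z_0$ ranges over the unit ball, so $J^*=\Phi_1(Y)$.

In (b), $z_0$ is standard Gaussian. Hence $J$ has the law of $\sum_ky_k\zeta_k^2$, where $y$ is the vector of eigenvalues of $Y$ and the $\zeta_k$ are independent standard normals. So $\mathbb E\varphi(J)$ is a symmetric convex function of $y$, nondecreasing if $\varphi$ is. For $m'>m$, Theorem 1 says that $y(m')$ is weakly majorized by $y(m)$. Equivalently, it is bounded entrywise by a convex combination of permutations of $y(m)$, with equality if the traces agree [15]. The claim follows.

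In (c), equation (2) shows that the maximum is $\Phi_\nu\big((z_0z_0^\top)\circ K\big)$, and that the total energy is the case $\nu=N$. ∎

Some remarks:

- The covariance $F$ is one of the three considered in [1]. It arises when each bus aggregates independent fluctuations in a number proportional to its rating.
- Part (b) implies that the conditional value at risk, $\min_t\{t+\mathbb E(J-t)_+/\beta\}$, is nonincreasing at every level $0<\beta\le1$.
- Since $\Gamma$ is arbitrary, (a) and (b) also hold for $\int\tilde w^\top Q\tilde w\,dt$ with any fixed $Q\succeq0$. Examples are the deviation at one bus, or the difference between two areas.

### C. A criterion for monotonicity

The next lemma is a differential form of the mixing principle of [13], [14].

**Lemma 3.** *Suppose that at some value of $m$,*

$$-\partial_mK=K\circ\Psi+P,\qquad \Psi_{kl}=\alpha_k+\alpha_l-R_{kl},\tag{4}$$

*with $P\succeq0$, $R\succeq0$, real numbers $\alpha_k$, and $\Psi_{kk}\ge\epsilon\ge0$ for all $k$. Let $Y=\Gamma\circ K$ with $\Gamma\succeq0$. If $\Phi_\nu(Y)$ is differentiable at this value, then $\partial_m\Phi_\nu(Y)\le-\epsilon\,\Phi_\nu(Y)$.*

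*Proof.* Let $y_1\ge\dots\ge y_N\ge0$ be the eigenvalues of $Y$, and let $\Pi$ project onto the first $\nu$ vectors of an eigenbasis. With $\Pi$ held fixed, $\Phi_\nu(Y)-\mathrm{Tr}(\Pi Y)$ is a nonnegative function of inertia that vanishes at $m$. Therefore

$$\partial_m\Phi_\nu(Y)=\mathrm{Tr}(\Pi\,\partial_mY)\le-\mathrm{Tr}\big(\Pi(Y\circ\Psi)\big),$$

where we used $\Gamma\circ P\succeq0$.

Write $R=\sum_\xi\xi\xi^\top$, a finite sum. Then

$$\Psi_{kl}=\tfrac12(\Psi_{kk}+\Psi_{ll})+\tfrac12\sum_\xi(\xi_k-\xi_l)^2 .$$

With $D=\mathrm{diag}(\Psi_{kk})$ and $X_\xi=\mathrm{diag}(\xi)$, this gives

$$Y\circ\Psi=\tfrac12(DY+YD)+\tfrac12\sum_\xi\big(X_\xi^2Y+YX_\xi^2-2X_\xi YX_\xi\big).$$

Since $\Pi Y=Y\Pi\succeq0$, the first term contributes $\mathrm{Tr}(D\Pi Y)\ge\epsilon\,\Phi_\nu(Y)$. For the others, express $X=X_\xi$ in the eigenbasis of $Y$:

$$\mathrm{Tr}\,\Pi(X^2Y+YX^2-2XYX)=2\sum_{i\le\nu<i'}X_{ii'}^2\,(y_i-y_{i'})\ge0 .\qquad∎$$

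The matrix $K$ is smooth in $m$, so $\Phi_\nu(Y)$ is locally Lipschitz. It therefore suffices to establish (4) for every $m$, with $\epsilon>0$ when strictness is claimed.

## III. Application to the swing dynamics

Throughout this section $r^{-1}=0$. By [1, Sec. III],

$$K_{kl}=\frac{d}{2(d^2\sigma+mx^2)}.\tag{5}$$

### A. Inertia as a Schur multiplier

**Proposition 4.** *The matrix with entries*

$$C_{kl}(m)=\frac{d^2\sigma}{d^2\sigma+mx^2}$$

*is positive semidefinite with unit diagonal, and $-\partial_mK=K\circ\frac1m(\mathbf 1\mathbf 1^\top-C)$.*

*Proof.* We have $m\ddot h_k+d\dot h_k+\lambda_kh_k=0$ for $t>0$, with $h_k(0)=0$. Integration by parts gives

$$m\langle\dot h_k,\dot h_l\rangle=d\langle\dot h_k,h_l\rangle+\lambda_kK_{kl}.$$

The term $\langle\dot h_k,h_l\rangle$ is antisymmetric in $k,l$, so symmetrizing gives $m\langle\dot h_k,\dot h_l\rangle=\sigma K_{kl}$. Thus $C_{kl}=2dm\langle\dot h_k,\dot h_l\rangle$ is a Gram matrix. The derivative is read from (5). ∎

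This is (4) with $P=0$ and $\Psi_{kk}=0$. Since $K_{kk}=1/(2d\lambda_k)$ does not depend on $m$, Theorem 1 is proved for the swing model. We add three comments.

- For $m<m'$, equation (5) gives the finite version
$$Y(m')=Y(m)\circ\Big[\tfrac m{m'}\mathbf 1\mathbf 1^\top+\big(1-\tfrac m{m'}\big)C(m')\Big].$$
In particular $J(m)\le(m'/m)J(m')$ for every disturbance.
- The difference $Y(m')-Y(m)$ has zero trace. Unless it vanishes, some disturbances become cheaper and others more expensive. So the theorem cannot be strengthened to a comparison for each disturbance.
- Under $u_0\sim\mathcal N(0,F)$, losing inertia is a mean-preserving spread of the cost, in the sense of [16].

### B. Size of the benefit

Let

$$\theta(\kappa)=\frac{N\kappa}{N+\kappa-1},$$

which for $\kappa\ge1$ lies between $\frac12\min(N,\kappa)$ and $\min(N,\kappa)$.

**Proposition 5.** *In the swing model with ratings in $[1/\kappa,1]$,*

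$$1\le\frac{J^*(m)}{J^*(m')}\le\theta(\kappa)\qquad\text{for all }m<m'.$$

*For every $n$, $\kappa$, $d$ and $m$, the supremum of this ratio over networks, such ratings and $m'$ is at least $\theta(\kappa')$, where*

$$\kappa'=\kappa-\frac{\kappa-1}{N\kappa+1}>\kappa-\frac1N .$$

The proof is in Appendix C. Inertia can thus change the worst case by an arbitrarily large factor while leaving the mean fixed. The extremal networks have nearly repeated eigenvalues and require a large $m'$, so the effect may be much smaller in a given grid.

### C. Other disturbance covariances

The three covariances of [1] lead to three different conclusions about the mean.

**Proposition 6.** *In the swing model, let $u_0$ have mean zero and covariance $\Sigma$. As a function of $m$, the mean cost is:*

- *nonincreasing if $\Sigma=I$;*
- *constant if $\Sigma=F$;*
- *nondecreasing if $\Sigma=F^2$ and the ratings take only two values.*

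*The first and last are strict unless $\Gamma_{kl}=0$ whenever $\lambda_k\ne\lambda_l$.*

*Proof.* The mean is $\mathrm{Tr}(Y\Sigma^z)$, where $\Sigma^z=V_\perp^\top F^{-1/2}\Sigma F^{-1/2}V_\perp$. For $\Sigma=I$ it equals $\sum_{k,l}\Gamma_{kl}^2K_{kl}$, and (5) applies. For $\Sigma=F$ it is $\mathrm{Tr}\,Y$. If the ratings take the values $f$ and $f'$, then $F=(f+f')I-ff'F^{-1}$. For $\Sigma=F^2$ the mean is therefore

$$(f+f')\,\mathrm{Tr}\,Y-ff'\sum_{k,l}\Gamma_{kl}^2K_{kl}.\qquad∎$$

So the covariance in Corollary 2(b) cannot be replaced by an arbitrary diagonal one.

## IV. Model with turbine dynamics

### A. Sensitivity to inertia

With a turbine the diagonal of $K$ also moves, so a change of inertia is no longer a Schur product with a correlation matrix. Its derivative still splits into the two parts allowed by Lemma 3.

Replacing $s$ by $s/\tau$ changes $(m,d,r^{-1},\tau)$ to $(m/\tau^2,d/\tau,r^{-1}/\tau,1)$ and multiplies $K$ by a constant. We may therefore take $\tau=1$. Put

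$$\rho=r^{-1},\qquad b=d+\rho,\qquad c=m+d,\qquad e_k=bc+d\lambda_k,$$

and

$$\mu=\frac{d^2b}{2c(b+c)}<\frac d2 .$$

**Proposition 7.** *For all $m,d,\rho>0$ and $\lambda_1,\dots,\lambda_N>0$, there is a decomposition*

$$-\tfrac12\partial_mK=K\circ\Psi+P,\qquad\Psi_{kl}=\alpha_k+\alpha_l-R_{kl},$$

*with $P\succeq0$, $R\succeq0$ and*

$$\Psi_{kk}=\frac{\rho\lambda_k}{e_k^2}\Big(\frac d2-\mu\Big)>0 .$$

The proof is in Appendices A and B. Applying Lemma 3 to $2\Psi$ and $2P$ completes the proof of Theorem 1. We make two observations.

- No under-damping condition is needed, and no relation between droop and damping.
- Lemma 10 shows that every entry of $K$ is nonincreasing in $m$. The case $\Sigma=I$ of Proposition 6 therefore extends to the turbine model: that mean cost is nonincreasing too.

### B. Adding a governor lag

One might suspect that Theorem 1 is a consequence of passivity. To test this, consider the fourth-order machine

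$$g_0(s)=\frac1{ms^2+s\,\eta(s)},\qquad\eta(s)=d+\frac{r^{-1}}{(\tau s+1)(\tau_gs+1)}.\tag{6}$$

If $r^{-1}<d$, then $\mathrm{Re}\,\eta\ge d-r^{-1}>0$ in the closed right half-plane. The machine is then strictly passive from power to frequency.

**Proposition 8.** *Let $0<r^{-1}<d$ and $\tau,\tau_g>0$. There are a network of two identical machines (6) and inertias $m<m'$ such that $J(m')>J(m)$ for every disturbance with $u_{01}\ne u_{02}$.*

The proof is in Appendix D. The second lag makes the effective damping $\mathrm{Re}\,\eta(j\omega)$ increase with $\omega$ over part of the axis. In that range, inertia slows the oscillation down to a frequency at which it is less well damped.

## V. Conclusions

For proportional machines with swing or first-order turbine dynamics, inertia has a definite effect on synchronization even when the ratings differ. It lowers the spectrum of the cost matrix in the weak majorization order. For disturbances normalized by the square root of rating, the worst case and the tail risk can only improve. In the swing model this happens at constant mean, and the energy of each disturbance is shared more evenly among spatial patterns.

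The result depends on both the normalization and the machine model, as Propositions 6 and 8 show. We have not treated non-proportional machines, or inertia added at selected buses. We also do not know whether Theorem 1 holds for several first-order turbine lags in parallel.

## Appendix A. Inner product identities

In Appendices A and B, $\tau=1$. **All products and quotients of matrices are entrywise**, and the indices $k,l$ are usually omitted. Set

$$a=\sqrt{b/d},\qquad e=\tfrac12(e_k+e_l)=bc+d\sigma,\qquad E=e_ke_l=e^2-d^2x^2 .$$

The matrix $1/E$ is positive semidefinite of rank one. We have $h_k(s)=(1+s)/p_k(s)$, with the Hurwitz polynomial

$$p_k(s)=ms^3+cs^2+(b+\lambda_k)s+\lambda_k .$$

Expanding shows that

$$d\,p_k(s)=(1+s)e_k-(b-ds^2)(ms+c).\tag{7}$$

For a real rational function $\psi$, define

$$[\psi]=\frac1{2\pi}\int_{-\infty}^\infty\frac{\psi(j\omega)}{p_k(j\omega)\,p_l(-j\omega)}\,d\omega .$$

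This is a positive semidefinite matrix if $\psi(j\omega)\ge0$ for all $\omega$. Let

$$q_0=[1],\quad q_1=[s],\quad q_2=[-s^2],\quad q_3=[s^3],\quad q_4=[s^4].$$

Then $q_0,q_2,q_4\succeq0$, the matrices $q_1,q_3$ are antisymmetric, and $K=q_0+q_2$.

**Lemma 9.** *The following linear relations hold:*

$$\sigma q_0+xq_1=cq_2,\qquad \sigma q_1+cq_3=xq_2,\tag{8}$$

$$xq_0+(b+\sigma)q_1+mq_3=0,\qquad xq_1+mq_4=(b+\sigma)q_2,\tag{9}$$

$$eq_2+mxq_3-cxq_1=\tfrac12 .\tag{10}$$

*With $S=(q_0q_2+q_1^2)/c$, we also have*

$$q_2^2-q_1q_3=\sigma S,\qquad q_0q_3+q_1q_2=xS,\tag{11}$$

$$m(q_0q_4-q_1q_3)=c(b+\sigma)S,\qquad m(q_2q_4+q_3^2)=\big(\sigma(b+\sigma)-x^2\big)S,\tag{12}$$

$$q_2=2S(\sigma e-cx^2),\qquad K=2S\big((c+\sigma)e-dx^2\big).\tag{13}$$

*Finally, $eS\succeq0$.*

*Proof.* Closing the contour shows that $[s^ip_k(s)]=[s^ip_l(-s)]=0$ for $i=0,1$. Also,

$$p_k(s)+p_l(-s)=2(\sigma+xs+cs^2),\qquad p_k(s)-p_l(-s)=2\big(x+(b+\sigma)s+ms^3\big).$$

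These give (8) and (9). For $i=2$ each of the two integrals has principal value $1/(2m)$, so

$$-\sigma q_2+xq_3+cq_4=\frac1{2m}.$$

Eliminating $q_4$ by (9) gives (10).

For (11), multiply by $c$ and substitute $cq_2$ and $cq_3$ from (8). For (12), substitute $mq_3$ and $mq_4$ from (9) and use (11).

Eliminating $q_3$ between (8) and (9) gives $eq_1+mxq_2+cxq_0=0$. Now multiply (10) by $q_0$ and by $q_2$, and use (11) and the definition of $S$:

$$\begin{aligned}\tfrac12q_0&=S(ce+mx^2)-q_1(eq_1+mxq_2+cxq_0),\\ \tfrac12q_2&=S(\sigma e-cx^2)+q_3(eq_1+mxq_2+cxq_0).\end{aligned}$$

The last terms vanish, which proves (13).

By (11) and (12), $eS=m(q_0q_4-q_2^2)$. This is a positive multiple of the Gram matrix, in $\mathcal L_2(\mathbb R^2)$, of the functions

$$\frac{\omega^2-\omega'^2}{p_k(j\omega)\,p_k(j\omega')}.\qquad∎$$

**Lemma 10.** *We have $-\frac12\partial_mK=T$, where*

$$T=d(q_1-q_3)^2+\rho(q_1^2+q_2^2).$$

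*Proof.* Since $\partial_mh_k(s)=-s^2h_k(s)^2$,

$$-\langle\partial_mh_k,h_l\rangle=\int_0^\infty\!\!\int_0^\infty\dot h_k(t)\,\dot h_k(t')\,h_l(t+t')\,dt\,dt'.$$

The double Laplace transform of $h_l(t+t')$ is

$$\frac{h_l(s')-h_l(s)}{s-s'}=h_l(s)h_l(s')\Big(m(s+s')+d+\frac\rho{(1+s)(1+s')}\Big).$$

Let $\phi_l$ be the impulse response of $1/p_l$. Inverting the transform and substituting,

$$-\langle\partial_mh_k,h_l\rangle=2m\langle\dot h_k,\dot h_l\rangle\langle\dot h_k,h_l\rangle+d\langle\dot h_k,h_l\rangle^2+\rho\langle\dot h_k,\phi_l\rangle^2 .$$

Here $\langle\dot h_k,h_l\rangle=q_1-q_3$ and $\langle\dot h_k,\phi_l\rangle=q_1-q_2$. Add the same expression with $k$ and $l$ exchanged. The antisymmetric terms cancel, leaving $2T$. ∎

**Lemma 11.** *The matrices*

$$q_*=\Big[\frac{-s^2}{b-ds^2}\Big],\qquad R_0=\Big[\frac{-s^2(b-ds^2)}{1-s^2}\Big]$$

*are positive semidefinite, and*

$$\Xi:=\frac{ceq_2+dmxq_3}{E}=q_*+\frac{da}{2(1+a)E},\tag{14}$$

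$$-xq_1=\frac1{2p_k(1)}+\frac1{2p_l(1)}-R_0 .\tag{15}$$

*Proof.* Both weights are nonnegative on the imaginary axis. By (7),

$$d\big(e_lp_k(s)-e_kp_l(-s)\big)=2Es-2(b-ds^2)(mes-cdx).$$

Multiply by $-s/(2(b-ds^2))$ and apply $[\,\cdot\,]$. The residue at $s=a$ gives

$$\frac1{2\pi}\int\frac{s\,d\omega}{(b-ds^2)p_k(s)}=\frac1{2d\,p_k(a)}=\frac1{2(1+a)e_k},$$

and likewise for $l$. Hence

$$Eq_*=meq_2+cdxq_1+\frac d{2(1+a)} .$$

On the other hand, (10) gives $E\Xi=meq_2+cdxq_1+d/2$. This proves (14).

Equation (7) also gives

$$(1+s)p_l(-s)-(1-s)p_k(s)=-2x(1-s^2)-2s(b-ds^2).$$

Multiply by $s/(2(1-s^2))$, apply $[\,\cdot\,]$, and evaluate the left side by residues. This gives (15). ∎

## Appendix B. Proof of Proposition 7

We decompose the matrix $T$ of Lemma 10, and then check the signs.

*Step 1: the damping terms.* From (8) and (9), $xK=dq_3-bq_1$. Hence

$$T+xq_1K=\rho q_2^2+d(q_3^2-q_1q_3).$$

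Adding $dq_4K$ and using (12),

$$T+(xq_1+dq_4)K=\rho q_2^2+\frac dm\big((b+\sigma)(c+\sigma)-x^2\big)S .$$

Since $d(b+\sigma)=e-mb$, equation (13) shows that the last term is $K/(2m)-b(c+\sigma)S$. Next,

$$(c+\sigma)E=e\big((c+\sigma)e-dx^2\big)+\rho cdx^2 .$$

Using (13) again, we obtain

$$T=K\Big(-xq_1-dq_4+\frac1{2m}-\frac{be}{2E}\Big)+\rho q_2^2-\rho bcd\,\frac{x^2S}E .\tag{16}$$

*Step 2: the turbine term.* Let $W=bq_0+dq_2=bK-\rho q_2$. The first relation in (8) gives $eq_0=cW-dxq_1$. Using this, then (9), then (11),

$$\begin{aligned}E(W\Xi-q_0q_2)&=dx\big(eq_1q_2+mbq_0q_3+dq_2(mq_3+xq_0)\big)\\&=dx\,mb\,(q_1q_2+q_0q_3)\\&=mbd\,x^2S .\end{aligned}$$

Therefore

$$q_2^2=Kq_2-q_0q_2=K(q_2-b\Xi)+\rho q_2\Xi+mbd\,\frac{x^2S}E .\tag{17}$$

*Step 3: the remainder.* Substituting (17) into (16) leaves the term $-\rho d^2b\,x^2S/E$. By (13) and $\sigma^2-x^2=\lambda_k\lambda_l$,

$$\sigma K-cq_2=2S\big(\lambda_k\lambda_le+c(b+c)x^2\big).$$

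It follows that

$$-d^2b\,x^2S=\mu\,(2\lambda_k\lambda_leS+cq_2-\sigma K).$$

We conclude that $T=K\Psi+P$, with

$$P=\rho^2q_2\Xi+\frac{\rho\mu}E\big(2\lambda_k\lambda_l\,eS+cq_2\big),\tag{18}$$

$$\Psi=-xq_1-dq_4+\rho q_2-\rho b\Xi+\frac1{2m}-\frac{be}{2E}-\frac{\rho\mu\sigma}E .\tag{19}$$

*Step 4: the sign of $P$.* The matrices $q_2$, $\Xi$, $eS$, $1/E$ and $(\lambda_k\lambda_l)$ are positive semidefinite, by Lemmas 9 and 11. Hence $P\succeq0$.

*Step 5: the diagonal of $\Psi$.* For $k=l$ we have $x=0$. Equations (10), (9) and (14) give

$$q_2=\frac1{2e_k},\qquad q_4=\frac{b+\lambda_k}{2me_k},\qquad\Xi=\frac c{2e_k^2}.$$

Substitution into (19) gives $\Psi_{kk}=\rho\lambda_k(d/2-\mu)/e_k^2$.

*Step 6: the structure of $\Psi$.* Write $\sigma=(e-bc)/d$, and note that $e/E=\frac12(1/e_k+1/e_l)$ has the form $\alpha_k+\alpha_l$. By (14) and (15),

$$\Psi=\alpha_k+\alpha_l-R_0-R_1$$

for suitable real $\alpha_k$, where

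$$R_1=G+\frac{\rho b}E\Big(\frac{da}{2(1+a)}-\frac{\mu c}d\Big),\qquad G=dq_4-\rho q_2+\rho b\,q_* .$$

It remains to show that $R_1\succeq0$. Since $\mu c/d<d/2$,

$$R_1\succeq G-\frac{\rho bd}{2(1+a)E}=G-\frac{d^3a^2(a-1)}{2E},\tag{20}$$

where we used $b=da^2$ and $\rho=d(a^2-1)$.

On the imaginary axis, the weight defining $G$ is

$$d\omega^4-\rho\omega^2+\frac{\rho b\,\omega^2}{b+d\omega^2}=\frac{d^2\omega^4(1+\omega^2)}{b+d\omega^2}.$$

So $G$ is the Gram matrix of the stable, strictly proper functions

$$\chi_k(s)=\frac{\sqrt d\,s^2h_k(s)}{s+a}.$$

Any real linear combination $\chi$ of these satisfies $\|\chi\|_2^2\ge2a\,\chi(a)^2$, by the Cauchy–Schwarz inequality applied to its Laplace integral at $s=a$. By (7), $h_k(a)=d/e_k$, so $\chi_k(a)=d^{3/2}a/(2e_k)$. Hence

$$G\succeq\frac{d^3a^3}{2E}.$$

Together with (20), this gives $R_1\succeq d^3a^2/(2E)\succeq0$. Taking $R=R_0+R_1$ finishes the proof. ∎

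## Appendix C. Proof of Proposition 5

The inequality $J^*(m)\ge J^*(m')$ is Corollary 2(a). In this appendix, matrix products are the ordinary ones.

For the upper bound, note that the diagonal of $Y$ does not depend on inertia, so $J^*(m')\ge\max_kY_{kk}$. Let $D=\mathrm{diag}(K_{kk}^{1/2})$ and write

$$Y(m)=D(I+B)D,\qquad B=(\Gamma-I)\circ(D^{-1}KD^{-1}).$$

We have $I\preceq\Gamma\preceq\kappa I$, and $D^{-1}KD^{-1}$ is positive semidefinite with unit diagonal. Hence $0\preceq B\preceq(\kappa-1)I$.

Take a unit vector $z$. Put $v=Dz$ and $\beta=v^\top Bv/|v|^2$, so that $0\le\beta\le\kappa-1$. Since $B_{kl}^2\le B_{kk}B_{ll}$, the Cauchy–Schwarz inequality gives $v^\top Bv\le N\sum_kB_{kk}v_k^2$. Thus

$$z^\top Y(m)z=|v|^2(1+\beta)\le\frac{1+\beta}{1+\beta/N}\sum_kz_k^2Y_{kk}\le\theta(\kappa)\,J^*(m').$$

For the lower bound on the supremum, take $f_1=1/\kappa$ and all other ratings equal to $1$. Let $V_\perp$ be any orthonormal basis of $(F^{1/2}\mathbf 1)^\perp$, and let $v^\top$ be its first row. Then

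$$\Gamma=I+(\kappa-1)vv^\top,\qquad|v|^2=1-\frac1{N\kappa+1}.$$

Choose the basis so that the entries of $v$ are equal. The largest eigenvalue of $\Gamma$ is then $\kappa'$, and $\Gamma_{kk}=1+(\kappa'-1)/N$. Define

$$L=F^{1/2}V_\perp\,\mathrm{diag}(1+k\varepsilon)\,V_\perp^\top F^{1/2}.$$

This matrix is symmetric with zero row sums. At $\varepsilon=0$ its off-diagonal entries are $-f_if_{i'}/\mathrm{Tr}\,F<0$. It is therefore a connected Laplacian for small $\varepsilon>0$, with $\lambda_k=1+k\varepsilon$.

By (5), $J^*(m)\to\kappa'/(2d)$ as $\varepsilon\to0$. For fixed $\varepsilon>0$, the matrix $Y(m')$ tends to its diagonal as $m'\to\infty$, so

$$\lim_{m'\to\infty}J^*(m')\le\frac{1+(\kappa'-1)/N}{2d}.$$

The quotient of these two values is $\theta(\kappa')$. ∎

## Appendix D. Proof of Proposition 8

For two identical machines the cost is $z_0^2\|h\|_2^2$, where

$$h(s)=\frac1{ms^2+s\eta(s)+\lambda}$$

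and $\lambda>0$ is set by the line weight. This function is stable, because $\mathrm{Re}(ms+\eta(s)+\lambda/s)>0$ for $\mathrm{Re}\,s\ge0$, $s\ne0$.

Let $\delta(\omega)=\mathrm{Re}\,\eta(j\omega)$. Then $\mathrm{Im}\,h(j\omega)=-\omega\,\delta(\omega)|h(j\omega)|^2$. By Cauchy's formula,

$$\frac1\lambda=h(0)=-\frac1\pi\int\frac{\mathrm{Im}\,h(j\omega)}\omega\,d\omega .$$

So $(\lambda/\pi)\,\delta\,|h|^2$ is a probability density, and $2\lambda\|h\|_2^2$ is the mean of $1/\delta$ under it.

Fix $\omega_0>0$, set $m=\lambda/\omega_0^2$, and let $\lambda\to\infty$. Outside any fixed neighborhood of $\pm\omega_0$,

$$|h(j\omega)|^{-1}=\big|\lambda(1-\omega^2/\omega_0^2)+j\omega\eta(j\omega)\big|\ge\mathrm{const}\cdot\lambda(1+\omega^2)$$

for large $\lambda$. That region therefore has probability $O(1/\lambda)$. Since $1/\delta$ is even, bounded and continuous,

$$2\lambda\|h\|_2^2\to\frac1{\delta(\omega_0)}.$$

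Finally,

$$\delta(\omega)-d=\frac{r^{-1}(1-\tau\tau_g\omega^2)}{(1+\tau^2\omega^2)(1+\tau_g^2\omega^2)}$$

is negative for large $\omega$ and tends to zero. Hence there are $\omega_1>\omega_2>0$ with $\delta(\omega_1)>\delta(\omega_2)$. For large $\lambda$, the inertias $m=\lambda/\omega_1^2<m'=\lambda/\omega_2^2$ have the stated property. ∎
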